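\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\by}{\overline{y}}
\newcommand{\bH}{\overline{H}}
\newcommand{\bV}{\overline{V}^{\alpha\gamma}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of propagation of chaos for the Hodgkin--Huxley and
FitzHugh--Nagumo networks of Bossy, Faugeras and Talay}
\author{Claude}
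\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Bossy, Faugeras and Talay on the
mean-field limit of networks of neurons with chemical synapses. One stability
estimate for a single neuron yields both the well-posedness of the limit and the
propagation of chaos. On a bounded time interval, with fixed population
proportions, the bound on the mean square error improves from $N^{-1/2}$ to the
optimal order $N^{-1}$. The assumptions on the coefficients are no stronger than
theirs: chiefly, a one-sided Lipschitz membrane drift, and bounded Lipschitz
channel rates whose sum is bounded away from zero. The initial states are
independent and have eight moments. This includes the recovery variable, whose
integrability is needed but left unstated in the original theorem.
\end{abstract}

\section{Introduction}

Baladron et al.~\cite{BFFT} proposed stochastic models for networks of $N$
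Hodgkin--Huxley or FitzHugh--Nagumo neurons coupled through chemical synapses.
Bossy, Faugeras and Talay~\cite{BFT} showed that the networks and their
mean-field limits are well-posed. Their main result
\cite[Prop.~4.5]{BFT}\footnote{Numbers refer to the arXiv version
of~\cite{BFT}.} is that chaos propagates: on $[0,T]$, the mean square distance
between a neuron and its mean-field counterpart is at most $C/\sqrt N$.

What prevents a direct use of Sznitman's coupling argument~\cite{Sznitman} is
the synaptic current
\[
-J^i_t\,(V^i_t-\overline V)\;\frac1N\sum_{j=1}^N y^j_t .
\]
An error in the average of the $y^j$ is multiplied by an unbounded factor, and
the two are correlated. In~\cite{BFT} this is handled by delaying expectations.
Two pathwise Gronwall estimates are derived, one for a neuron and one for the
average. They are substituted into each other, several remainder processes are
estimated, and Gronwall's lemma is applied a third time. The limit is
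constructed separately, by a fixed point among probability measures on path
space.

Later works treat related models. Mehri et al.~\cite{MSSZ} allow delays and
jumps, but take globally Lipschitz interaction kernels. Bossy, Fontbona and
Olivero~\cite{BFO} study synchronization and chaos for Hodgkin--Huxley neurons
with channel noise. Hocquet and Vogler~\cite{HV} construct the limit for a class
of monotone equations that includes the FitzHugh--Nagumo model with white noise
conductances, and refer to \cite{BFFT,BFT} for the convergence. We know of no
other proof of the full statement of~\cite{BFT}.

This note gives a shorter proof, which rests on two observations. First, a
neuron of the network and a limit neuron solve the same equation with different
$[0,1]$-valued inputs. One estimate of the dependence on the input therefore
serves both for the construction of the limit and for the convergence. Second,
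if $H$ is a square integrable random variable and $0\le D\le1$, then
\begin{equation}\label{eq:idea}
\E[HD]\le(1+\E H)\,\E D+\Var H ,
\end{equation}
whatever the dependence between $H$ and $D$. Indeed, $a\le 1+a^2$ gives
$(H-\E H)D\le D+(H-\E H)^2$. For us $D$ is the squared error on the input and
$H$ is an average of independent variables, so that $\Var H=O(1/N)$. Hence
expectations can be taken at once, and the argument closes as in the Lipschitz
case. Under Hypothesis~\ref{hyp} below it gives the bound $C/N$
(Theorem~\ref{thm:chaos}), for both neuron models and both conductance models
together. That hypothesis follows from those of~\cite{BFT} once an omitted
moment condition is restored; see Remark~\ref{rem:compare}.

The coupling and the fixed point strategy are the classical ones
of~\cite{Sznitman}. Centering the average $H$ at its mean already occurs in
Step~3 of the proof in~\cite{BFT}, where the fluctuation is paid for by its
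standard deviation rather than its variance. Inequality~\eqref{eq:idea} can also
be seen as an algebraic form of a device used by Gerber, Hoffmann and
Vaes~\cite{GHV} for consensus-based optimization. They obtain optimal rates by
discarding the rare event on which an empirical moment is large. Since our $D$
is bounded, no exceptional event has to be estimated.

\section{The models}

We fix $T>0$ and a filtered probability space satisfying the usual conditions.
The set $\PP$ of populations has $\bar p$ elements. Population $\alpha$ contains
$N_\alpha\ge1$ neurons, $N=\sum_\alpha N_\alpha$, and $p(i)$ is the population
of neuron $i$. All the Brownian motions below are independent, and $|\cdot|$ is
the Euclidean norm of a vector or matrix.

\subsection{The $N$-neuron model}

The state $X^i=(V^i,y^i,\bq^i)$ of neuron $i$ consists of the membrane potential
$V^i$, the proportion $y^i$ of available neurotransmitter, and either the
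recovery variable $\bq^i=w^i$ (FitzHugh--Nagumo) or the gating variables
$\bq^i=(n^i,m^i,h^i)$ (Hodgkin--Huxley). We call $y,n,m,h$ the
\emph{proportions} and write $x$ for any of them. If $p(i)=\alpha$, the neuron
responds to a process $u=(u^\gamma)_{\gamma\in\PP}$ according to
\begin{equation}\label{eq:neuron}
\left\{
\begin{aligned}
dV^i_t&=F_\alpha(t,V^i_t,\bq^i_t)\,dt+\sigma_\alpha\,dW^{i,V}_t
 -\sum_{\gamma\in\PP}(V^i_t-\bV)\,u^\gamma_t\,
 \big(J^{i\gamma}_t\,dt+\kappa_{\alpha\gamma}\,dB^{i\gamma}_t\big),\\
dx^i_t&=\big(\rho^\alpha_x(V^i_t)(1-x^i_t)-\zeta^\alpha_x(V^i_t)x^i_t\big)\,dt
 +\sqrt{\big|\rho^\alpha_x(V^i_t)(1-x^i_t)+\zeta^\alpha_x(V^i_t)x^i_t\big|}\;
 \chi(x^i_t)\,dW^{i,x}_t,\\
dw^i_t&=c_\alpha(V^i_t+a_\alpha-b_\alpha w^i_t)\,dt,
\end{aligned}
\right.
\end{equation}
where only the equations for the variables of the chosen model are kept. There
are two choices for the conductances.

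\paragraph{Simple maximum conductance variation.}
Here $J^{i\gamma}_t=\bar J^{\alpha\gamma}$ is constant and
$\kappa_{\alpha\gamma}=\sigma^J_{\alpha\gamma}$.

\paragraph{Sign-preserving maximum conductance variation.}
Here $\kappa_{\alpha\gamma}=0$ and
\begin{equation}\label{eq:CIR}
dJ^{i\gamma}_t=\theta_{\alpha\gamma}(\bar J^{\alpha\gamma}-J^{i\gamma}_t)\,dt
+\sigma^J_{\alpha\gamma}\sqrt{J^{i\gamma}_t}\,dB^{i\gamma}_t,
\qquad \theta_{\alpha\gamma},\ \bar J^{\alpha\gamma},\ J^{i\gamma}_0\ge0 .
\end{equation}
This Cox--Ingersoll--Ross equation has a pathwise unique strong solution, which
is nonnegative \cite[Chap.~IV, Sec.~8]{IW}.

\medskip
In both cases $J^i=(J^{i\gamma})_{\gamma\in\PP}$ does not depend on $u$, and its
components are bounded below by a constant. We regard it as a given coefficient
in~\eqref{eq:neuron}, and put $R^i=(X^i,J^i)$. The \emph{$N$-neuron model} is
the system~\eqref{eq:neuron}, $1\le i\le N$, with
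\begin{equation}\label{eq:network}
u^\gamma_t=\by^\gamma_t:=\frac1{N_\gamma}\sum_{j:\,p(j)=\gamma}y^j_t .
\end{equation}

\subsection{The mean-field limit models}

For each $\alpha\in\PP$ take one further neuron, labelled $\alpha$, with
$p(\alpha)=\alpha$ and with its own initial state and Brownian motions. The
\emph{limit model} is the system~\eqref{eq:neuron} for these $\bar p$ neurons,
with
\begin{equation}\label{eq:limit}
u^\gamma_t=\mu^\gamma_t:=\E[y^\gamma_t].
\end{equation}

\subsection{Hypotheses}

\begin{hypothesis}\label{hyp}\leavevmode
\begin{enumerate}
\item[(i)] \textbf{Channels and synapses.} The function $\chi$ is Lipschitz and
vanishes outside $[\eta,1-\eta]$ for some $\eta\in(0,1/2)$. The rates
$\rho^\alpha_x,\zeta^\alpha_x$ are nonnegative, bounded and Lipschitz, and
$\rho^\alpha_x+\zeta^\alpha_x\ge\nu$ for some constant $\nu>0$.
\item[(ii)] \textbf{Membrane.} Each $F_\alpha$ is continuous and, for some $L$
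and all values of the arguments,
\[
(v-v')\big(F_\alpha(t,v,\bq)-F_\alpha(t,v',\bq)\big)\le L(v-v')^2,\qquad
|F_\alpha(t,v,\bq)-F_\alpha(t,v,\bq')|\le L|\bq-\bq'| .
\]
\item[(iii)] \textbf{Initial states.} The $R^i_0$ are
$\mathcal F_0$-measurable and independent, and the law of $R^i_0$ depends only
on $p(i)$. The proportions start in $[0,1]$, and $\E|R^i_0|^8<\infty$.
\end{enumerate}
\end{hypothesis}

\begin{remark}\label{rem:compare}
In~\cite{BFT} one has $\rho^\alpha_y=a^\alpha_rS_\alpha$ with $S_\alpha$ a
sigmoid, $\zeta^\alpha_y=a^\alpha_d>0$, and $\min(\rho_x,\zeta_x)\ge\nu$ for
$x=n,m,h$. So (i) and (ii) follow from the assumptions of
\cite[Prop.~4.5]{BFT}. As for (iii), that paper asks for moments of all orders
of $V_0$ and $J_0$, and says nothing of $w_0$. Its proof uses moments of all
orders of $V_t$, which in general require those of $w_0$, and its conclusion can
fail when $\E w_0^2=\infty$ (Remark~\ref{rem:example}). We therefore read its
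moment assumption as covering $w_0$, and (iii) is then weaker. The question does
not arise for Hodgkin--Huxley neurons.
\end{remark}

\section{Three facts on SDEs}

This section collects standard tools, none of which involves a mean field. The
first is a special case of Krylov's existence theorem for It\^o equations; see
\cite[Thm.~3.1.1]{PR}.

\begin{theorem}\label{thm:krylov}
Let $f_t(z)$ and $g_t(z)$ be random coefficients, continuous in
$(t,z)\in[0,T]\times\R^d$ and adapted for each $z$. Suppose that there are
nonnegative continuous adapted processes $K$ and $K^r$, $r>0$, such that
\begin{align*}
2\langle z-z',f_t(z)-f_t(z')\rangle+|g_t(z)-g_t(z')|^2&\le K^r_t|z-z'|^2
 &&\text{for }|z|,|z'|\le r,\\
2\langle z,f_t(z)\rangle+|g_t(z)|^2&\le K_t(1+|z|^2)&&\text{for all }z.
\end{align*}
Then $dZ_t=f_t(Z_t)\,dt+g_t(Z_t)\,dW_t$ has a unique continuous adapted solution
on $[0,T]$ for each $\mathcal F_0$-measurable $Z_0$.
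\end{theorem}

In the next two lemmas, $dZ_t=\beta_t\,dt+\Sigma_t\,dW_t$ is any It\^o process.
The first is a version of \cite[Prop.~3.3]{BFT}, proved with a test function
that makes limits unnecessary.

\begin{lemma}\label{lem:interval}
Let $Z$ be real valued with $Z_0\in[0,1]$. Suppose that $\Sigma_t=0$ when
$Z_t\notin[0,1]$, that $\beta_t\ge0$ when $Z_t<0$, and that $\beta_t\le0$ when
$Z_t>1$. Then almost surely $Z$ stays in $[0,1]$.
\end{lemma}

\begin{proof}
The function $\varphi(z)=\operatorname{dist}(z,[0,1])^3$ is $C^2$, and
$\varphi'=\varphi''=0$ on $[0,1]$. It\^o's formula thus reduces to
$\varphi(Z_t)=\int_0^t\varphi'(Z_s)\beta_s\,ds\le0$.
\end{proof}

\begin{lemma}\label{lem:moment}
Suppose that $\max\{\langle Z_t,\beta_t\rangle,|\Sigma_t|^2\}\le K(|Z_t|^2+G_t)$
for a constant $K$ and a continuous adapted process $G\ge0$. For each integer
$k\ge1$ there is $C=C(k,K,T)$ such that
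\[
\E\sup_{s\le t}|Z_s|^{2k}\le C\Big(\E|Z_0|^{2k}+\int_0^t\E[G_s^k]\,ds\Big),
\qquad t\le T.
\]
\end{lemma}

\begin{proof}
We may assume that the right side is finite. Put $A=|Z|^{2k}+G^k$, so that
$|Z|^{2k-2}G\le A$. By It\^o's formula, $|Z|^{2k}$ has drift at most $CA$, and
its quadratic variation has density at most $C|Z|^{2k}A$. Let $\tau$ be the
first time that $|Z|\ge r$, and let $M_t=\sup_{s\le t\wedge\tau}|Z_s|^{2k}$,
which is integrable. The Burkholder--Davis--Gundy and Young inequalities give
\begin{align*}
\E M_t&\le\E|Z_0|^{2k}+C\,\E\int_0^{t\wedge\tau}A_s\,ds
 +C\,\E\Big[\Big(M_t\int_0^{t\wedge\tau}A_s\,ds\Big)^{1/2}\Big]\\
&\le\E|Z_0|^{2k}+\tfrac12\E M_t+C\int_0^t\big(\E M_s+\E[G_s^k]\big)\,ds .
\end{align*}
Apply Gronwall's lemma and let $r\to\infty$.
\end{proof}

\section{Well-posedness of the models and propagation of chaos}

From now on $C$ denotes constants that depend only on $T$, $\bar p$, the
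coefficients and the initial laws.

Let $\pi$ be the projection of $\R$ onto $[0,1]$. Replace each proportion $x^i$
by $\pi(x^i)$ in its own drift in~\eqref{eq:neuron}, and $y^j$ by $\pi(y^j)$
in~\eqref{eq:network}. Lemma~\ref{lem:interval} applies to the proportions both
before and after this change, whatever the process $V^i$ is. So in every
solution of either version the proportions stay in $[0,1]$, and the two versions
have the same solutions. We work with the modified one.

The coefficients in the equations for $x$ and $w$ are now globally Lipschitz.
For the drifts this is clear. Under the square root, $x$ may be replaced by its
projection onto $[\eta,1-\eta]$, because $\chi$ vanishes elsewhere. The radicand
is then bounded, Lipschitz and at least $\eta\nu$, so the diffusion coefficient
is a product of two bounded Lipschitz functions.

\subsection*{One neuron with a prescribed input}

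An \emph{input} is a continuous adapted process with values in $[0,1]^\PP$. It
need not be independent of the neuron that it drives.

\begin{proposition}\label{prop:input}
Under Hypothesis~\ref{hyp}, equation~\eqref{eq:neuron} has a unique solution
$X^i[u]$ for each input $u$. Put $H^i_t[u]=(1+|J^i_t|^2)(1+|V^i_t[u]|^2)$. For
all inputs $u,u'$ and all $t\le T$,
\begin{gather}
\E\big[H^i_t[u]^2\big]\le C,\label{eq:H}\\
\E\sup_{s\le t}\big|X^i_s[u]-X^i_s[u']\big|^2
\le C\int_0^t\E\big[H^i_s[u']\,|u_s-u'_s|^2\big]\,ds.\label{eq:stability}
\end{gather}
\end{proposition}

\begin{proof}
Write $f^i_t(z,u)$ and $g^i(z,u)$ for the drift and the diffusion matrix
of~\eqref{eq:neuron} at $z=(v,y,\bq)$ and $u\in[0,1]^\PP$. We claim that
\begin{multline}\label{eq:monotone}
\max\big\{\langle z-z',f^i_t(z,u)-f^i_t(z',u')\rangle,\;
|g^i(z,u)-g^i(z',u')|^2\big\}\\
\le C|z-z'|^2+C(1+|J^i_t|^2)(1+|v'|^2)\,|u-u'|^2 .
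\end{multline}
The Lipschitz coefficients contribute at most $C|z-z'|^2$, and so does
$F_\alpha$ by Hypothesis~\ref{hyp}(ii). For the synaptic terms, set
\[
\Delta=(v-\bV)u^\gamma-(v'-\bV)u'^\gamma
=(v-v')u^\gamma+(v'-\bV)(u^\gamma-u'^\gamma).
\]
As $0\le u^\gamma\le1$ and $J^{i\gamma}_t$ is bounded below,
\begin{align*}
-(v-v')J^{i\gamma}_t\Delta&\le C(v-v')^2+|J^i_t|^2(v'-\bV)^2|u-u'|^2,\\
\Delta^2&\le2(v-v')^2+2(v'-\bV)^2|u-u'|^2 .
\end{align*}
This proves~\eqref{eq:monotone}. Since $f^i_t(0,0)$ and $g^i(0,0)$ are
deterministic and bounded, the case $(z',u')=(0,0)$ gives
\begin{equation}\label{eq:growth}
\max\big\{\langle z,f^i_t(z,u)\rangle,\;|g^i(z,u)|^2\big\}
\le C\big(|z|^2+1+|J^i_t|^2\big).
\end{equation}
By \eqref{eq:monotone} with $u=u'$ and \eqref{eq:growth},
Theorem~\ref{thm:krylov} gives existence and uniqueness.

Lemma~\ref{lem:moment} with $k=4$ and $G=1$, applied to~\eqref{eq:CIR}, gives
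$\E|J^i_t|^8\le C$; for constant $J^i$ this is trivial. By~\eqref{eq:growth},
the same lemma with $G=1+|J^i|^2$ gives $\E|X^i_t[u]|^8\le C$.
Now~\eqref{eq:H} follows from the Cauchy--Schwarz inequality. Finally,
by~\eqref{eq:monotone}, the lemma with $k=1$ applies to $Z=X^i[u]-X^i[u']$ and
gives~\eqref{eq:stability}.
\end{proof}

\subsection*{Well-posedness of the $N$-neuron models}

\begin{proposition}\label{prop:network}
Under Hypothesis~\ref{hyp}, the system \eqref{eq:neuron}, \eqref{eq:network} has
a pathwise unique solution on $[0,T]$, and its proportions stay in $[0,1]$.
\end{proposition}

\begin{proof}
After the modification by $\pi$, the average~\eqref{eq:network} is a Lipschitz
function of $(X^1,\dots,X^N)$ with values in $[0,1]^\PP$. Insert it
in~\eqref{eq:monotone} and~\eqref{eq:growth} and sum over $i$. This gives the
conditions of Theorem~\ref{thm:krylov}, with $K_t=C\sum_i(1+|J^i_t|^2)$ and
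$K^r_t=(1+r^2)K_t$.
\end{proof}

\begin{remark}
As in \cite[Prop.~4.1]{BFT}, no uniform lower bound on the rates is needed for
this proposition. If only $\rho^\alpha_x+\zeta^\alpha_x>0$, the diffusion
coefficients of the proportions are still bounded and locally Lipschitz. So
\eqref{eq:growth} holds, and \eqref{eq:monotone} holds on each ball with a
constant depending on the ball, which is enough.
\end{remark}

\subsection*{Well-posedness of the mean-field limit models}

\begin{proposition}\label{prop:limit}
Under Hypothesis~\ref{hyp}, the system \eqref{eq:neuron}, \eqref{eq:limit} has a
pathwise unique solution on $[0,T]$, and its proportions stay in $[0,1]$.
\end{proposition}

\begin{proof}
Let $\mathcal U=C([0,T];[0,1]^\PP)$ be the set of deterministic inputs, and put
$\Phi(u)^\alpha_t=\E\big[y^\alpha_t[u]\big]$. Proportions are continuous and
stay in $[0,1]$. Hence $\Phi$ maps $\mathcal U$ into itself, and the mean $\mu$
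of any solution lies in $\mathcal U$. The solutions are therefore exactly the
families $(X^\alpha[\mu])_{\alpha\in\PP}$ with $\Phi(\mu)=\mu$.
By~\eqref{eq:stability} and~\eqref{eq:H}, there is $C_0>0$ such that
\[
|\Phi(u)_t-\Phi(u')_t|^2\le C_0\int_0^t|u_s-u'_s|^2\,ds,
\qquad u,u'\in\mathcal U .
\]
So $\Phi$ is a contraction, of ratio $1/\sqrt2$, for the complete metric
$\sup_{t\le T}e^{-C_0t}|u_t-u'_t|$.
\end{proof}

\subsection*{Convergence}

The neurons of the network are $R^i=(X^i[\by],J^i)$. We couple them with
$\widetilde R^i=(X^i[\mu],J^i)$, which have the same initial states, Brownian
motions and conductances. This is the coupling of~\cite{BFT}.

When the $J^i$ are counted among the unknowns, these processes solve pathwise
unique equations with nonrandom coefficients. By the Yamada--Watanabe theorem
\cite[Sec.~5.3.D]{KS}, the solution of such an equation is unique in law, and is
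a measurable function of its initial state and Brownian motions. Hence the
$\widetilde R^i$ are independent, and $\widetilde R^i$ has the law of the limit
neuron $R^{p(i)}$. Moreover, the coupled system is invariant under permutations
within a population, so the law of the pair $(R^i,\widetilde R^i)$ depends on
$i$ only through $p(i)$.

\begin{theorem}\label{thm:chaos}
Assume Hypothesis~\ref{hyp}, with either neuron model and either conductance
model. There is a constant $C$, independent of the sizes $N_\alpha$, such that
for every choice of neurons $i_\alpha$ with $p(i_\alpha)=\alpha$,
\begin{equation}\label{eq:main}
\sum_{\alpha\in\PP}\E\sup_{t\le T}
\big|R^{i_\alpha}_t-\widetilde R^{i_\alpha}_t\big|^2\le C\varepsilon_N,
\qquad\text{where }\ \varepsilon_N=\sum_{\alpha\in\PP}\frac1{N_\alpha}.
\end{equation}
\end{theorem}

If the ratios $N_\alpha/N$ are fixed, the right side is $O(1/N)$, which contains
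\cite[Prop.~4.5]{BFT}. In general, as $\min_\alpha N_\alpha\to\infty$, the joint
law of the paths of finitely many distinct neurons, from prescribed populations,
converges to the product of the corresponding limit laws.

\begin{proof}
Set
\[
\Err(t)=\sum_{i=1}^N\frac1{N_{p(i)}}\,\E\sup_{s\le t}|R^i_s-\widetilde R^i_s|^2,
\qquad
\bH_t=\sum_{i=1}^N\frac{H^i_t[\mu]}{N_{p(i)}},
\qquad
D_t=\frac{|\by_t-\mu_t|^2}{\bar p}\in[0,1].
\]
By symmetry, $\Err(T)$ is the left side of~\eqref{eq:main}.

\paragraph{Step 1. The input error controls the neurons.}
The $H^i_t[\mu]$ are independent, so~\eqref{eq:H} gives $\E\bH_t\le C$ and
$\Var\bH_t\le C\sum_iN_{p(i)}^{-2}=C\varepsilon_N$. Take $u=\by$ and $u'=\mu$
in~\eqref{eq:stability}, sum with the weights $1/N_{p(i)}$, and
apply~\eqref{eq:idea}:
\[
\Err(t)\le C\int_0^t\E[\bH_sD_s]\,ds
\le C\int_0^t\big(\E D_s+\varepsilon_N\big)\,ds .
\]
In particular $\Err$ is bounded.

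\paragraph{Step 2. The neurons control the input error.}
Write
\[
\by^\gamma_t-\mu^\gamma_t
=\frac1{N_\gamma}\sum_{p(j)=\gamma}(y^j_t-\widetilde y^j_t)
+\frac1{N_\gamma}\sum_{p(j)=\gamma}(\widetilde y^j_t-\mu^\gamma_t).
\]
The terms of the second average are independent, centered and bounded by $1$, so
its mean square is at most $1/N_\gamma$. Applying Jensen's inequality to the
first average and summing over $\gamma$, we get
$\E D_t\le2\Err(t)+2\varepsilon_N$.

\medskip
Together the two steps give $\Err(t)\le C\int_0^t(\Err(s)+\varepsilon_N)\,ds$,
and Gronwall's lemma yields $\Err(T)\le C\varepsilon_N$.
\end{proof}

\begin{remark}\label{rem:example}
One example shows that the rate is optimal and that some moment of $w_0$ is
necessary. Take one population, $F_\alpha(t,v,w)=-w$ and $J\equiv1$, and let
$\chi$, $\sigma_\alpha$, $\sigma^J$, $c_\alpha$, $\overline V$ and $V_0$ all be
zero. Let $y_0$ be uniform on $\{0,1\}$ and independent of $w_0$. Then
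\[
V^i_t[u]=-w^i_0\int_0^t\exp\Big(-\int_s^tu_r\,dr\Big)\,ds ,
\]
so for $t>0$ the variables $V^i_t$ and $w^i_0$ have finite moments of the same
orders. Also, if $\by-\mu$ keeps one sign and has modulus at least $\delta$ on
$[0,t_0]$, then
\[
|V^i_{t_0}-\widetilde V^i_{t_0}|\ge\tfrac12t_0^2e^{-t_0}\,\delta\,|w^i_0| .
\]

First let $w_0=1$. Then $(V^i,\by)$ and $(\widetilde V^i,\mu)$ solve the same
Lipschitz differential equation in $[-T,0]\times[0,1]$, starting from
$(0,\by_0)$ and $(0,\frac12)$. We may therefore take
$\delta=\frac12|\by_0-\frac12|$, with a deterministic $t_0>0$ independent of
$N$. As $\E\delta^2=1/(16N)$, the left side of~\eqref{eq:main} is at least a
positive constant times $1/N$.

Now let $\E w_0^2=\infty$. Both $\by$ and $\mu$ are Lipschitz in time with a
deterministic constant. On the event $\{\by_0=1\}$ we may thus take $\delta=1/4$
and a deterministic $t_0>0$. This event has positive probability and is
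independent of $w^i_0$, so the left side of~\eqref{eq:main} is infinite for
every $N$, for any solution of the limit model.
\end{remark}

\section{Conclusion}

Under Hypothesis~\ref{hyp}, the construction of the limit and the convergence
theorem of~\cite{BFT} both come from the one-neuron
estimate~\eqref{eq:stability}. With two deterministic inputs it gives a
contraction. With the empirical input it gives propagation of chaos, at the rate
of the Lipschitz theory, because by~\eqref{eq:idea} the unbounded synaptic factor
costs only the variance of its average. The constants depend on $T$, and the
argument says nothing about estimates uniform in time.

\begin{thebibliography}{10}

\bibitem{BFFT}
J.~Baladron, D.~Fasoli, O.~Faugeras and J.~Touboul.
Mean-field description and propagation of chaos in networks of Hodgkin--Huxley
and FitzHugh--Nagumo neurons.
\emph{J. Math. Neurosci.} 2:10, 2012.

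\bibitem{BFT}
M.~Bossy, O.~Faugeras and D.~Talay.
Clarification and complement to ``Mean-field description and propagation of
chaos in networks of Hodgkin--Huxley and FitzHugh--Nagumo neurons''.
\emph{J. Math. Neurosci.} 5:19, 2015. arXiv:1412.7728.

\bibitem{BFO}
M.~Bossy, J.~Fontbona and H.~Olivero.
Synchronization of stochastic mean field networks of Hodgkin--Huxley neurons
with noisy channels. arXiv:1803.04379, 2018.

\bibitem{GHV}
N.J.~Gerber, F.~Hoffmann and U.~Vaes.
Mean-field limits for consensus-based optimization and sampling.
arXiv:2312.07373, 2023.

\bibitem{HV}
A.~Hocquet and A.~Vogler.
Optimal control of mean field equations with monotone coefficients and
applications in neuroscience. arXiv:2007.01321, 2020.

\bibitem{IW}
N.~Ikeda and S.~Watanabe.
\emph{Stochastic Differential Equations and Diffusion Processes}.
Second edition, North-Holland, 1989.

\bibitem{KS}
I.~Karatzas and S.E.~Shreve.
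\emph{Brownian Motion and Stochastic Calculus}.
Graduate Texts in Mathematics 113, Springer, 1988.

\bibitem{MSSZ}
S.~Mehri, M.~Scheutzow, W.~Stannat and B.Z.~Zangeneh.
Propagation of chaos for stochastic spatially structured neuronal networks with
delay driven by jump diffusions. arXiv:1805.01654, 2018.

\bibitem{PR}
C.~Pr\'ev\^ot and M.~R\"ockner.
\emph{A Concise Course on Stochastic Partial Differential Equations}.
Lecture Notes in Mathematics 1905, Springer, 2007.

\bibitem{Sznitman}
A.-S.~Sznitman.
Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de
Saint-Flour XIX, 1989}, Lecture Notes in Mathematics 1464, Springer, 1991.

\end{thebibliography}

\end{document}
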